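\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gap}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\allowdisplaybreaks[1]

\title{Learnability of Sparse IQP Quantum Circuit Born Machines Under Gaussian Initialization:\\ A Decoding Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Circuit Born Machines (QCBMs) built from Instantaneous Quantum Polynomial (IQP) circuits can be trained classically on the Maximum Mean Discrepancy (MMD). Gaussian parameters of variance $\sigma_\theta^2=O(1/\Delta)$, where $\Delta$ is the number of gates per qubit, have been proposed to keep this training free of barren plateaus. We determine when a target circuit with centered Gaussian parameters can actually be learned, on sparse architectures whose generators have no short linear dependencies. Gradient descent from Gaussian initialization reaches a global minimum of the low-body loss in polynomial time: it finds the magnitude of every angle and keeps its initial signs. No learner using subexponentially many statistical queries does more than a factor of two better, in total variation, than a classical sampler that ignores the signs. The signs matter exactly when the error-correcting code defined by the circuit fails to decode. For random $k$-local architectures with $k\ge3$, the threshold is $\sigma_\theta^2\asymp\Delta^{-k/(k-1)}$. Below it the target is learnable and classically samplable. Above it, and in particular at $\sigma_\theta^2\asymp1/\Delta$ for large $\Delta$, learning is intractable with statistical queries, even at constant circuit depth.
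\end{abstract}

\section{Introduction}
A Quantum Circuit Born Machine (QCBM) generates data by measuring a parameterized quantum state \cite{liu,coyle}. Instantaneous Quantum Polynomial (IQP) circuits are a popular choice of state. Their outputs are believed to be hard to sample classically \cite{bms}, while their correlators are easy to estimate \cite{nest}. The Maximum Mean Discrepancy (MMD) is a weighted sum of squared correlator errors \cite{rudolph}, so these models can be trained without a quantum computer \cite{recio}.

The theory of this training has concentrated on barren plateaus at initialization \cite{shen,lerch,deluca}. De Luca, Sharma and Shrivastava \cite{deluca} study Gaussian parameters and identify the number of gates seen by an observable as a quantum fan-in. They recommend either a variance inversely proportional to the fan-in, as in Xavier initialization, or a logarithmic fan-in with constant variance. The aim is a model that is trainable on an arbitrary architecture and is not close to a classically simulable one. They point out that their bounds do not guarantee effective training or generalization. Two questions therefore remain. Does training converge to the target? If it does, is a quantum computer needed to sample the result?

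Recent work casts doubt on the second point. Classical samplers can reproduce the MMD value of trained circuits \cite{crognaletti,kurkin,xu}, and a small loss need not imply generalization \cite{raj}. These samplers match low-order statistics, so they leave open whether the quantum model is closer to the data in total variation. Tensions between trainability and classical hardness are discussed in \cite{cerezo,herbst}, and an advantage is known for certain models that also take classical inputs \cite{huang}. Statistical query lower bounds are known for Born machines of superlogarithmic depth \cite{hinsche,nietner} and for other variational tasks \cite{anschuetz}. They do not cover the shallow or small-angle ensembles of \cite{deluca}.

This work answers both questions for sparse architectures without short dependencies. We apply a basic test to a parameter regime: can a typical circuit \emph{from that regime} be learned from its samples? The main results are:
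\begin{itemize}
\item Gradient descent converges globally, in time polynomial in the system size and in $\exp(\sigma_\theta^2\Delta)$, where $\Delta$ is the fan-in of a qubit. Its limit has the magnitudes of the target and the signs of the initialization (Theorem~\ref{thm:gd}).
\item Every bounded statistic of the output, of any order, is exponentially insensitive to random signs (Theorem~\ref{thm:conc}). Hence a classical sampler is optimal, up to a factor of two, among all models trained by statistical queries.
\item The signs are negligible in total variation exactly when an associated error-correcting code can be decoded (Theorem~\ref{thm:decode} and Corollary~\ref{cor:equiv}).
\item For random $k$-local architectures with $k\ge3$, learnability ends at $\sigma_\theta^2\asymp\Delta^{-k/(k-1)}$ (Theorem~\ref{thm:threshold}). For large $\Delta$, both regimes recommended in \cite{deluca} lie above this threshold.
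\end{itemize}

Several ingredients are due to others. The link between IQP circuits and binary codes goes back to \cite{shepherd}, and the classical sampler is the bit-flip model of \cite{recio}. The idea that error correction turns coherent rotations into stochastic noise appears in \cite{bravyi,beale}. Recovering error rates from low-order syndrome correlators is standard \cite{spitz,wagner}. Our convergence proof uses the monotonicity of generalized linear models \cite{kakade} and the view of reparameterized gradient descent as mirror descent \cite{amid}. The estimates for random codes follow Gallager's method \cite{gallager}.

\section{Preliminaries and Mathematical Setup}
Bitstrings are added modulo 2 and identified with their supports. We write $\TV$ for total variation distance and $s\circ\theta$ for the entrywise product. Unless stated otherwise, $s$ is uniform on $\{\pm1\}^m$. Logarithms are natural. The symbols $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$.

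\subsection{IQP Born Machines and the Bit-Flip Model}
An \emph{architecture} is a list of distinct nonzero generators $g_1,\dots,g_m\in\{0,1\}^n$. Let $X_j|x\rangle=|x+g_j\rangle$. After absorbing the two Hadamard layers, the IQP state and its output distribution are
\begin{equation}
|\psi(\theta)\rangle=\prod_{j=1}^m e^{-i\theta_jX_j/2}|0^n\rangle,\qquad q_\theta(x)=|\langle x|\psi(\theta)\rangle|^2 .
\end{equation}
In the Hadamard basis the amplitudes are $2^{-n/2}\exp(-\frac i2\sum_j\theta_j(-1)^{g_j\cdot z})$. The characters $(-1)^{g_j\cdot z}$ are orthonormal, so
\begin{equation}\label{eq:lip}
\TV(q_\theta,q_{\theta'})\le\|\psi(\theta)-\psi(\theta')\|\le\tfrac12\|\theta-\theta'\|_2 .
\end{equation}

For $F\subseteq[m]$ let $\partial F=\sum_{j\in F}g_j$. Expanding each gate gives
\begin{equation}\label{eq:paths}
|\psi(\theta)\rangle=\sum_F\alpha_F|\partial F\rangle,\qquad \alpha_F=\prod_{j\in F}\bigl(-i\sin\tfrac{\theta_j}2\bigr)\prod_{j\notin F}\cos\tfrac{\theta_j}2 .
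\end{equation}
The \emph{bit-flip model} $\bar q_\theta$ is the law of $\partial F$ when each $j$ belongs to $F$ independently with probability $p_j=\sin^2(\theta_j/2)$. It is easy to sample classically. Replacing $\theta$ by $s\circ\theta$ multiplies $\alpha_F$ by $\prod_{j\in F}s_j$, and therefore
\begin{equation}\label{eq:twirl}
\bar q_\theta=\E_s\,q_{s\circ\theta}.
\end{equation}

A \emph{Gaussian target} is $q_{\theta^*}$ with independent $\theta^*_j\sim\mathcal N(0,\sigma_\theta^2)$. We assume $\sigma_\theta\le1/2$ throughout. Its \emph{sign gap} is the expected error of the bit-flip model,
\[
\gap:=\E\,\TV(q_{\theta^*},\bar q_{\theta^*}).
\]

\subsection{Architectures as Codes}
The sets $S\subseteq[m]$ with $\partial S=0$ are the \emph{codewords} of a linear code whose bits are the gates and whose checks are the qubits. The architecture has \emph{distance at least $d$}, where $d\le m$, if every nonempty codeword has at least $d$ elements. A sample $\partial F$ of the bit-flip model is the syndrome of the error $F$. Let $\Perr$ be the probability that the optimal decoder fails to recover $F$ from $\partial F$ and $(p_j)_j$, averaged over the Gaussian target.

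An architecture is \emph{$k$-local} if its generators have weight at most $k$. It is \emph{linear} if they have weight at least two and any two share at most one qubit. It is \emph{odd} if some $a_0\in\{0,1\}^n$ satisfies $g_j\cdot a_0=1$ for all $j$. Bipartite graphs, $k$-partite $k$-uniform hypergraphs, and architectures with only odd-weight generators are odd.

\subsection{Classical MMD Training}
Following \cite{deluca}, let $\Gamma(a)=\{j:g_j\cdot a=1\}$ for a mask $a\in\{0,1\}^n$. For a single qubit $i$ we write $\Gamma(i)$, and call $|\Gamma(i)|$ its \emph{fan-in}. The largest fan-in is $\Delta_{\max}$. The model correlators are \cite{recio}
\[
f_a(\theta)=\E_{x\sim q_\theta}(-1)^{a\cdot x}=\E_z\cos\Bigl(\sum_{j\in\Gamma(a)}\theta_j(-1)^{g_j\cdot z}\Bigr),
\]
with $z$ uniform. Call $a$ \emph{acyclic} if the generators in $\Gamma(a)$ are linearly independent. The signs in the sum are then independent, so
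\begin{equation}\label{eq:product}
f_a(\theta)=\prod_{j\in\Gamma(a)}\cos\theta_j .
\end{equation}
Given empirical data correlators $\pi_a\in[-1,1]$ and weights $P(a)\ge0$ of total mass at most one, training is the iteration
\begin{equation}\label{eq:gd}
\theta^{t+1}=\theta^t-\eta\nabla\loss(\theta^t),\qquad \loss(\theta)=\sum_aP(a)\bigl(f_a(\theta)-\pi_a\bigr)^2 .
\end{equation}

\begin{definition}[Admissible Weights]
A mask is \emph{basic} if it has weight one, or has weight two and is contained in a generator. The weights $P$ are \emph{$(K,\kappa)$-admissible} if they are supported on acyclic masks of weight at most $K$, and $P(a)\ge\kappa>0$ for every basic mask.
\end{definition}

The Gaussian kernel of bandwidth $\sigma$ has $P(a)=p_\sigma^{|a|}(1-p_\sigma)^{n-|a|}$, where $p_\sigma=(1-e^{-1/(2\sigma^2)})/2$. If $\sigma^2\ge n$, $K\ge2$ and $K\Delta_{\max}<d$, its truncation to $|a|\le K$ is admissible with $\kappa=\Omega(\sigma^{-4})$.

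\subsection{Statistical Query Learners}
A \emph{statistical query (SQ) learner} \cite{kearns} adaptively chooses functions $\phi:\{0,1\}^n\to[-1,1]$. An oracle returns the mean of each under the target, with an arbitrary error of at most $\tau$, the \emph{tolerance}. The learner then outputs a distribution $\hat q$. Its \emph{error} is $\E\,\TV(q_{\theta^*},\hat q)$ for the worst valid oracle.

The learner knows the architecture and $\sigma_\theta$. Its computation is unrestricted, and $\hat q$ may come from any classical or quantum model. This is the standard abstraction of methods that use the data through empirical averages. It includes MMD training with any bounded or adaptive kernel, and training against bounded discriminators.

\section{Main Results: Convergence and Learnability}
Proofs that are not given in this section are in Appendix~\ref{app}.

\subsection{What Gradient Descent Learns}
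Define the \emph{load} of $\theta$ as $\max_i\sum_{j\in\Gamma(i)}-\log|\cos\theta_j|$. For small Gaussian angles each sum is about $\sigma_\theta^2|\Gamma(i)|/2$. Up to normalization, this is the exponent in the gradient bound of \cite{deluca}.

\begin{theorem}[Global Convergence]\label{thm:gd}
Consider a linear $k$-local architecture with $(K,\kappa)$-admissible weights. Let $\theta^*,\theta^0\in(-\pi/2,\pi/2)^m$ have load at most $\lambda$, where $\lambda\ge1$. Let $\epsilon,\zeta\in(0,1)$, and suppose $|\theta^0_j|\ge\zeta$ for all $j$. There is
\[
N=\bigl(ne^\lambda/(\kappa\epsilon)\bigr)^{O_{k,K}(1)}
\]
with the following property. If $0<\eta\le1/N$ and $|\pi_a-f_a(\theta^*)|\le1/N$ on the support of $P$, then
\[
\bigl\|\theta^t-\sgn(\theta^0)\circ|\theta^*|\bigr\|_2\le\epsilon\qquad\text{for all }t\ge N\eta^{-1}\log(2/\zeta).
\]
\end{theorem}

No projection, penalty or warm start is used. The main difficulty is that training can increase the load of a qubit, which suppresses its correlators exponentially. The proof rules out a plateau of this kind through an invariant: the gates inside any set of qubits carry a total load at most proportional to the size of the set.

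Gaussian angles may fall outside $(-\pi/2,\pi/2)$. This only shifts the output by a fixed string. For Gaussian targets we therefore flip each data bit whose empirical mean exceeds $1/2$ before training, and flip the same bits of the generated samples.

\begin{corollary}[Training from Gaussian Initialization]\label{cor:gauss}
Take an architecture and weights as in Theorem~\ref{thm:gd}, with $k,K$ fixed, and a Gaussian target. Initialize with independent $\theta^0_j\sim\mathcal N(0,\sigma_0^2)$, where $\sigma_0^2\le1/(2\Delta_{\max}+3\log(n/\epsilon))$. With a number of samples and steps polynomial in $n$, $\exp(\sigma_\theta^2\Delta_{\max})$, $1/\kappa$, $1/\epsilon$ and $\log(1/\sigma_0)$, with probability at least $1-4\epsilon$,
\begin{enumerate}
\item the trained circuit is within $\epsilon$ of $q_{s\circ\theta^*}$ in total variation, where $s$ is uniform and independent of $\theta^*$;
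\item the bit-flip model with the trained angles is within $\epsilon$ of $\bar q_{\theta^*}$.
\end{enumerate}
\end{corollary}

By convexity and the triangle inequality, $\gap\le\E\,\TV(q_{\theta^*},q_{s\circ\theta^*})\le2\gap$. Up to $O(\epsilon)$, the trained circuit thus has expected error between $\gap$ and $2\gap$, and its classical counterpart has expected error $\gap$. This comparison does not need a realizable target.

\begin{corollary}[Arbitrary Data]\label{cor:data}
Suppose $P$ is supported on acyclic masks and the $\theta_j^0$ are independent centered Gaussians. For any data, any $t$, and any nonnegative convex function $R$ of a distribution,
\[
\E\,R(\bar q_{\theta^t})\le\E\,R(q_{\theta^t}).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:product} the loss is even in each angle, so \eqref{eq:gd} commutes with sign changes. Hence $\theta^t$ and $s\circ\theta^t$ have the same law. Apply Jensen's inequality to \eqref{eq:twirl}.
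\end{proof}
Examples of $R$ are the total variation distance to the data distribution, the held-out negative log-likelihood, and the MMD for any kernel.

\subsection{Concentration and the Optimality of a Classical Sampler}
One might hope to learn the signs with a narrower kernel or a stronger discriminator. The next theorem excludes this.

\begin{theorem}[Concentration in the Signs]\label{thm:conc}
Let the architecture have distance at least $d$. Fix $\theta$ and $T>0$ such that all but at most $d/2$ angles satisfy $|\tan\theta_j|\le T$. For every $\phi:\{0,1\}^n\to[-1,1]$ and every integer $1\le\ell<d/4$,
\[
\Var_s\bigl(\E_{x\sim q_{s\circ\theta}}\phi(x)\bigr)\le\left(\frac{16e\,T^4m\,\ell}{d^2}\right)^{\ell}.
\]
\end{theorem}

The function $\phi$ may depend on all bits and may be chosen with full knowledge of the magnitudes. The bound is exponentially small for a suitable $\ell$ when $d=\Omega(m)$ and $T=O(1)$. The proof is a higher-order form of Lipschitz concentration. Dependence on the signs begins at Fourier degree $d$, and unitarity bounds the total size of the derivatives of order $2\ell$.

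\begin{corollary}[Statistical Query Lower Bound]\label{cor:sq}
Let the architecture have distance at least $d$, and let $\ell=\lfloor c\,d^6/m^5\rfloor$ for a sufficiently small $c$. Every SQ learner for the Gaussian target that makes $Q\ge1$ queries of tolerance $\tau\le1$ has error at least
\[
\tfrac12\gap-Q\tau^{-2}e^{-\ell}-e^{-d/12}.
\]
\end{corollary}

The classical sampler of Corollary~\ref{cor:gauss} is therefore within a factor of two of the best SQ learner with subexponential resources in $\ell$. Theorem~\ref{thm:conc} applied to parities also gives, for the untruncated Gaussian kernel of \emph{any} bandwidth,
\[
\E\,\mathrm{MMD}^2(q_{\theta^*},q_{s\circ\theta^*})\le2e^{-\ell}+2e^{-d/12}.
\]

\subsection{The Sign Gap and Decoding}
It remains to decide when the signs affect the distribution at all.

\begin{theorem}[Sign Gap Bounds]\label{thm:decode}
The sign gap of a Gaussian target satisfies the following.
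\begin{enumerate}
\item For every architecture, $\gap\le\frac32\sqrt{\Perr}$.
\item For an odd architecture with distance at least $d$ and $\sigma_\theta^2m\ge1$,
\[
\gap\ge c\,(d\,\Perr/m)^{3/2}.
\]
\item For an odd $k$-local architecture with $k\ge2$, put $\Delta=km/n$. If $\sigma_\theta^2\ge C_k\Delta^{-k/(k-1)}$, then
\[
\gap\ge c_k\min(1,\sigma_\theta^2\Delta)^{3k/2}.
\]
\end{enumerate}
\end{theorem}

If the output reveals which gates fired, the terms of \eqref{eq:paths} cannot interfere. This gives the first bound. The other two are converses: ambiguity about the gates forces interference that is visible in total variation.

\begin{corollary}[Learnable, Classical and Decodable]\label{cor:equiv}
Fix $\sigma_\theta$ and $k$. Consider odd linear $k$-local architectures with bounded fan-in and distance $\Omega(n)$. As $n\to\infty$, the following are equivalent.
\begin{enumerate}
\item Gradient descent, run as in Corollary~\ref{cor:gauss} with $\epsilon=1/n$, has expected error $o(1)$.
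\item Some SQ learner with $e^{o(n)}$ queries of tolerance $e^{-o(n)}$ has error $o(1)$.
\item The bit-flip model approximates the target, that is, $\gap=o(1)$.
\item The code can be decoded, that is, $\Perr=o(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $m=\Theta(n)$, so Theorem~\ref{thm:decode} gives $3\Leftrightarrow4$. Corollary~\ref{cor:gauss} gives $1\Leftrightarrow3$. Its algorithm uses only polynomially many correlators, each to inverse-polynomial accuracy, so it also gives $3\Rightarrow2$. Corollary~\ref{cor:sq} gives $2\Rightarrow3$.
\end{proof}

\subsection{The Threshold for Random Architectures}
\begin{definition}[Random Architecture]
Split the qubits into $k$ groups of equal size. Draw $\Delta n/k$ generators independently, each containing one uniform qubit from every group. Discard each generator that shares two qubits with another generator or contains a qubit of fan-in above $2\Delta$.
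\end{definition}
The result is odd, linear and $k$-local. It has $\Delta_{\max}\le2\Delta$, so its gates can be arranged in depth $O(k\Delta)$.

\begin{theorem}[Learnability Threshold]\label{thm:threshold}
Fix $k\ge3$, and let $\Delta$ be an integer with $4k\le\Delta\le n^{o(1)}$. Call an SQ learner \emph{bounded} if its number of queries and its inverse tolerance are at most $\exp(c_kn/\Delta^{17})$. With probability $1-o(1)$ over the random architecture, the following hold for a Gaussian target.
\begin{enumerate}
\item If $\sigma_\theta^2\le c_k\Delta^{-k/(k-1)}$, gradient descent from Gaussian initialization learns the target with expected error $o(1)$ in polynomial time. The bit-flip model with the trained angles also has expected error $o(1)$.
\item If $\sigma_\theta^2\ge C_k\Delta^{-k/(k-1)}$, every bounded SQ learner has error at least $c_k\min(1,\sigma_\theta^2\Delta)^{3k/2}$.
\item If $\sigma_\theta^2\Delta=O(\log n)$, gradient descent converges in polynomial time as in Corollary~\ref{cor:gauss}. The bit-flip model with the trained angles has at most twice the error of any bounded SQ learner, plus $o(1)$.
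\end{enumerate}
\end{theorem}

For example, take $k=3$, a large constant $\Delta$, and $\sigma_\theta^2=1/\Delta$. The circuit has constant depth, and gradient descent drives the loss to zero in polynomial time. Yet no learner reaches a certain constant total variation error with fewer than $e^{\Omega(n)}$ queries, unless their tolerance is exponentially small. The same holds for $\Delta=\Theta(\log n)$ and constant variance, with $n/\operatorname{polylog}n$ in the exponent.

\section{Conclusion and Future Work}
On sparse architectures without short dependencies, the fan-in controls how fast the loss can be minimized, and the decoding threshold controls whether minimizing it learns a Gaussian target. In the setting of Corollary~\ref{cor:equiv}, the target is learnable only when it is classically samplable. The missing information is the sign pattern. If an initialization with nonzero means supplies the correct signs, Theorem~\ref{thm:gd} recovers the target on either side of the threshold.

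The results have three main limits. First, the lower bound concerns statistical queries, and we do not prove hardness for all efficient algorithms. Second, it needs large distance. It does not apply to the all-to-all two-qubit ansatz, or to targets with a rotation on every single qubit, where short codewords can expose the signs. Third, above the threshold we show that the bit-flip model fails, but not that every classical sampler given $\theta^*$ fails. Future work could address these points and extend the lower bounds of Theorem~\ref{thm:decode} to architectures that are not odd.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem 1 - Global Convergence}
The iteration commutes with sign changes, so we may assume $\theta^0_j>0$ and $\theta^*_j\ge0$. Define
\[
w(u)=-\log\cos u,\qquad w_j=w(\theta_j),\qquad W_a=\sum_{j\in\Gamma(a)}w_j,
\]
so that $f_a=e^{-W_a}$ on the support of $P$. A star denotes the value at $\theta^*$, and a prime the value after one step. Set
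\begin{gather*}
\Lambda=(K+1)\lambda,\qquad A=K(\Lambda+1),\qquad B=k(A+\lambda+1),\\
\rho=\frac{\epsilon^2\sqrt\kappa\,e^{-2\lambda}}{18m^2},\qquad \gamma=\frac{\kappa e^{-4B}\rho^2}{9n^4}.
\end{gather*}
Let $\xi$ be the largest value of $|\pi_a-f_a^*|$ on the support. Linearity gives $m\le n^2/2$, so $N$ of the stated size ensures
\[
\xi\le\min\Bigl(\frac{e^{-K\lambda}}2,\ \rho,\ \frac{\gamma}{4\Lambda}\Bigr),\qquad \eta\le\min\Bigl(\frac{e^{-\Lambda}}{6m},\ \frac{\gamma}{16m\Lambda}\Bigr).
\]
Since $W_a^*\le K\lambda$, we have $e^{-\Lambda}\le\pi_a\le1$ on the support. The update is
\[
\theta_j'=\theta_j+\eta R_j\tan\theta_j,\qquad R_j=2\sum_{a:\,j\in\Gamma(a)}P(a)f_a(f_a-\pi_a).
\]

\paragraph{Step 1: individual angles.}
Suppose $\theta\in(0,\pi/2)^m$. Every $f_a$ in $R_j$ lies in $(0,\cos\theta_j]$, so
\begin{equation}\label{eq:step}
|\theta_j'-\theta_j|\le2\eta\sin\theta_j .
\end{equation}
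In particular $\theta'_j\ge\theta_j/2$. If $w_j\ge\Lambda$, then $f_a\le\pi_a$ in every term of $R_j$, and $\theta_j$ does not increase. Otherwise
\[
\cos\theta_j'\ge\cos\theta_j-2\eta\ge\bigl(1-\tfrac1{2m}\bigr)\cos\theta_j .
\]
By induction, at all times $\theta\in(0,\pi/2)^m$, $w_j'\le w_j+1/m$, and $w_j\le\Lambda+1$.

\paragraph{Step 2: the density invariant.}
For a set $S$ of qubits let $w[S]=\sum_{j:\,g_j\subseteq S}w_j$. We claim that at all times
\begin{equation}\label{eq:density}
w[S]\le A|S|\qquad\text{for every }S.
\end{equation}
Let $\Psi(w)=\max_S(w[S]-A|S|)$. Initially $\Psi=0$, because $w[S]\le\lambda|S|$. It suffices to show $\Psi(w')\le\Psi(w)$.

Let $S$ attain $\Psi(w')$. Removing a qubit $i$ from $S$ cannot increase the objective, so $W_i'\ge A$. Step 1 gives $W_i\ge A-1$ for all $i\in S$. Now take $g_j\subseteq S$ and a mask $a$ in the support with $j\in\Gamma(a)$. Then $a$ contains some $i\in g_j$. A generator through $i$ that is missing from $\Gamma(a)$ contains a second qubit of $a$. By linearity there are at most $K-1$ such generators. Hence
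\[
W_a\ge A-1-(K-1)(\Lambda+1)=\Lambda .
\]
So $R_j\le0$ whenever $g_j\subseteq S$. This gives $w'[S]\le w[S]$ and $\Psi(w')\le\Psi(w)$.

\paragraph{Step 3: an error is always visible.}
Let $D=\{i:W_i>B\}$, and call the other qubits \emph{live}. Let $\delta$ be the largest value of $|W_a-W_a^*|$ over basic masks of live qubits, with $\delta=0$ if there are none. For distinct $i,i'\in g_j$, linearity gives
\begin{equation}\label{eq:invert}
w_j=\tfrac12\bigl(W_i+W_{i'}-W_{\{i,i'\}}\bigr).
\end{equation}
Thus $|w_j-w_j^*|\le3\delta/2$ if $g_j$ has two live qubits. For a live qubit $i$, let $J_i$ index the generators whose only live qubit is $i$. Subtracting from $W_i$ the other generators through $i$, of which there are at most $n-1$, gives
\[
\Bigl|\sum_{j\in J_i}(w_j-w_j^*)\Bigr|\le2n\delta .
\]

Consider the generators that meet both $D$ and its complement. They consist of all the sets $J_i$, together with some generators that have two live qubits. Their total $w^*$-weight is at most $\lambda|D|$, so their total $w$-weight is at most $\lambda|D|+3n^2\delta$. If $D\ne\emptyset$, then \eqref{eq:density} yields
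\[
B|D|<\sum_{i\in D}W_i\le k\bigl(A|D|+\lambda|D|+3n^2\delta\bigr),
\]
and so $\delta>1/(3n^2)$. If $D=\emptyset$, then $\delta\ge\frac23\|w-w^*\|_\infty$.

In both cases, $\|w-w^*\|_\infty\ge\rho$ implies $\delta\ge\rho/(3n^2)$. The mask attaining $\delta$ has $W_a,W_a^*\le2B$. All terms of the following sum are nonnegative, so keeping only that mask gives
\begin{equation}\label{eq:coercive}
\sum_aP(a)f_a(f_a-f_a^*)(W_a^*-W_a)\ge\gamma\qquad\text{if }\|w-w^*\|_\infty\ge\rho .
\end{equation}

\paragraph{Step 4: a decreasing potential.}
Define
\[
V(\theta)=\sum_j\int_{\theta_j^*}^{\theta_j}\bigl(w(u)-w_j^*\bigr)\cot u\,du\ \ge0 .
\]
The second derivative of the $j$-th summand at $u$ is $1-(w(u)-w^*_j)/\sin^2u\le\Lambda/\sin^2u$. Between $\theta_j$ and $\theta_j'$ we have $\sin u\ge\frac12\sin\theta_j$. Taylor's theorem and \eqref{eq:step} give
\begin{align*}
V(\theta')-V(\theta)&\le\eta\sum_j(w_j-w_j^*)R_j+8m\Lambda\eta^2\\
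&=2\eta\sum_aP(a)f_a(f_a-\pi_a)(W_a-W_a^*)+8m\Lambda\eta^2 .
\end{align*}
Since $f_a|W_a-W_a^*|\le1+K\lambda\le\Lambda$, replacing $\pi_a$ by $f_a^*$ costs at most $2\eta\xi\Lambda$. By \eqref{eq:coercive}, $V$ falls by at least $\eta\gamma$ at each step with $\|w-w^*\|_\infty\ge\rho$.

To bound $V(\theta^0)$, use $w(u)\le u\tan u$ when $\theta_j^0>\theta_j^*$, and $w_j^*\le\lambda$ otherwise. This gives $V(\theta^0)\le m(2+\lambda\log(2/\zeta))$. Hence $\|w-w^*\|_\infty<\rho$ at some time $t_0\le N\eta^{-1}\log(2/\zeta)$.

\paragraph{Step 5: later iterates.}
At time $t_0$ we have $\loss\le(m\rho+\xi)^2\le4m^2\rho^2$. The entries of the Hessian of $\loss$ are at most $6$ in absolute value, and $\eta\le1/(6m)$, so the loss never increases. For $t\ge t_0$, every basic mask therefore satisfies
\[
|f_a-f_a^*|\le\frac{3m\rho}{\sqrt\kappa}=\frac{\epsilon^2e^{-2\lambda}}{6m}.
\]
As $f_a^*\ge e^{-2\lambda}$, this implies $|W_a-W_a^*|\le\epsilon^2/(3m)$. By \eqref{eq:invert}, $|w_j-w_j^*|\le\epsilon^2/(2m)$. Finally, $\tan u\ge u$ gives $(\theta_j-\theta_j^*)^2\le2|w_j-w_j^*|$. Summing over $j$ completes the proof. \qed

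\medskip
The update map is $2$-Lipschitz, so polynomially many bits of precision suffice to follow polynomially many steps.

\subsection{Proof of Corollary 1 - Training from Gaussian Initialization}
The density of $\mathcal N(0,\sigma_\theta^2)$ at $u\ne0$ is at most $C\sigma_\theta^2/|u|^3$, and $1/\cos u\le1+u^2$ for $|u|\le1$. Together these give $\E|\cos\theta^*_j|^{-1/2}\le1+C\sigma_\theta^2$. By Markov's inequality and a union bound over qubits, with probability at least $1-\epsilon$ the target has load at most
\[
\lambda=1+2C\sigma_\theta^2\Delta_{\max}+2\log(n/\epsilon).
\]

A chi-squared variable with $r$ degrees of freedom exceeds $2r+3y$ with probability at most $e^{-y}$ \cite{laurent}. So with probability at least $1-\epsilon$, every qubit has $\sum_{j\in\Gamma(i)}(\theta_j^0)^2\le1$. Then $\theta^0\in[-1,1]^m$ and its load is at most $1$. With probability at least $1-\epsilon$, all $|\theta_j^0|\ge\zeta:=\epsilon\sigma_0/m$. By Hoeffding's inequality, polynomially many samples give all correlators of weight at most $K$ to accuracy $1/N$, with probability at least $1-\epsilon$.

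Reduce $\theta^*$ modulo $\pi$ to $\theta^\circ\in(-\pi/2,\pi/2)^m$. Adding $\pi$ to $\theta_j$ shifts the output by $g_j$. There is thus one string $x_0$ such that, for every $s$, the distribution $q_{s\circ\theta^*}$ is $q_{s\circ\theta^\circ}$ shifted by $x_0$. Since $f_i(\theta^\circ)\ge e^{-\lambda}>1/N$ for each qubit $i$, the preprocessing flips exactly the bits of $x_0$.

Apply Theorem~\ref{thm:gd} to $\theta^\circ$. The limit is $s\circ\theta^\circ$ with $s=\sgn(\theta^0)\circ\sgn(\theta^\circ)$, which is uniform and independent of $\theta^*$. Both claims follow from \eqref{eq:lip} and \eqref{eq:twirl}. \qed

\subsection{Proof of Theorem 2 - Concentration in the Signs}
Regard $\phi$ as a diagonal operator of norm at most one, and let $\Phi(\theta)=\langle\psi(\theta)|\phi|\psi(\theta)\rangle$. For $R\subseteq[m]$ write $\nabla_R=\prod_{j\in R}\partial/\partial\theta_j$ and $X_R=\prod_{j\in R}X_j$. We bound
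\[
M=\sum_{|R|=2\ell}\E_s\bigl[(\nabla_R\Phi)(s\circ\theta)^2\bigr]
\]
from both sides.

\paragraph{Lower bound.}
Decompose $\Phi=\sum_{S\subseteq[m]}\Phi_S$, where $\Phi_S$ is odd in the angles in $S$ and even in the others. Parseval's identity on the signs gives
\[
\Var_s\Phi(s\circ\theta)=\sum_{S\ne\emptyset}\Phi_S(\theta)^2 .
\]
For any bitstring $z$, replacing each $\theta_j$ by $(-1)^{g_j\cdot z}\theta_j$ multiplies the amplitude at $x$ by $(-1)^{x\cdot z}$, by \eqref{eq:paths}. This leaves $\Phi$ unchanged and multiplies $\Phi_S$ by $(-1)^{\partial S\cdot z}$. Hence $\Phi_S=0$ unless $S$ is a codeword.

As a function of one angle, $\Phi$ lies in the span of $1$, $\cos\theta_j$ and $\sin\theta_j$. So for $j\in S$, the function $\Phi_S$ depends on $\theta_j$ only through a factor $\sin\theta_j$. If $R\subseteq S$ consists of $2\ell$ indices with $|\tan\theta_j|\le T$, it follows that
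\[
|\Phi_S(\theta)|\le T^{2\ell}\,|\nabla_R\Phi_S(\theta)| .
\]
A nonempty codeword contains at least $\binom{\lceil d/2\rceil}{2\ell}\ge(d/4\ell)^{2\ell}$ such sets $R$.

For fixed $R$, the function $\nabla_R\Phi_S$ is odd in the angles of the symmetric difference $S\triangle R$ and even in the others. These patterns are distinct for distinct $S$. A second use of Parseval gives
\begin{equation}\label{eq:Mlow}
M=\sum_{|R|=2\ell}\sum_S\bigl(\nabla_R\Phi_S(\theta)\bigr)^2\ge T^{-4\ell}\Bigl(\frac d{4\ell}\Bigr)^{2\ell}\Var_s\Phi(s\circ\theta).
\end{equation}

\paragraph{Upper bound.}
At any parameter point, $\nabla_A\psi=(-i/2)^{|A|}X_A\psi$. The product rule and the Cauchy--Schwarz inequality give, for $|R|=2\ell$,
\[
(\nabla_R\Phi)^2\le2^{-2\ell}\sum_{A\subseteq R}\bigl|\langle X_{R\setminus A}\psi|\phi|X_A\psi\rangle\bigr|^2 .
\]
The operators $X_A$ commute with the circuit, so $\langle X_A\psi|X_{A'}\psi\rangle=\langle\partial A|\partial A'\rangle$. Since $4\ell<d$, the vectors $X_A\psi$ with $|A|\le2\ell$ are orthonormal.

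Fix $r\in\{0,\dots,2\ell\}$, and sum $|\langle X_{A'}\psi|\phi|X_A\psi\rangle|^2$ over all pairs with $|A|=r$ and $|A'|=2\ell-r$. For each choice of the smaller set, Bessel's inequality bounds the sum over the other set by one. There are at most $\binom m\ell$ choices of the smaller set. Therefore
\begin{equation}\label{eq:Mup}
M\le(2\ell+1)\,2^{-2\ell}\binom m\ell\le\Bigl(\frac{em}\ell\Bigr)^\ell .
\end{equation}
Comparing \eqref{eq:Mlow} and \eqref{eq:Mup} proves the theorem. \qed

\subsection{Proof of Corollary 3 - Statistical Query Lower Bound}
We may assume $\ell\ge1$. For $T\ge1$, the event $|\tan\theta^*_j|>T$ places $\theta^*_j$ within $\min(\pi/4,1/T)$ of an odd multiple of $\pi/2$. By the density bound above, it has probability at most $C/T$, with $C\ge1$. Take $T=4Cm/d$. The expected number of such angles is at most $d/4$, so by Chernoff's bound there are at most $d/2$, except with probability $e^{-d/12}$. This event depends only on $|\theta^*|$. On it, Theorem~\ref{thm:conc} bounds the variance of every query by $e^{-\ell}$, if $c$ is small enough.

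Let the oracle return the mean of $\phi$ under $\bar q_{\theta^*}$ when this is within tolerance, and the true mean otherwise. Compare with an ideal run in which the mean under $\bar q_{\theta^*}$ is always returned. Condition on $|\theta^*|$ and on the learner's randomness. The queries and the output $\hat q_0$ of the ideal run are now fixed, and the signs of $\theta^*$ are still uniform. By \eqref{eq:twirl}, Chebyshev's inequality and a union bound, the two runs agree except with probability $Q\tau^{-2}e^{-\ell}$.

Finally, the triangle inequality and convexity give
\[
\E_s\TV(q_{s\circ\theta^*},\bar q_{\theta^*})\le\E_s\TV(q_{s\circ\theta^*},\hat q_0)+\TV(\hat q_0,\bar q_{\theta^*})\le2\,\E_s\TV(q_{s\circ\theta^*},\hat q_0).
\]
So the ideal run has error at least $\gap/2$. Subtracting the two failure probabilities gives the claim. \qed

\subsection{Proof of Theorem 3 - Sign Gap Bounds}
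We write $\theta$ for the Gaussian target and $\bar q$ for $\bar q_\theta$.

\paragraph{Part 1.}
Fix the magnitudes $|\theta|$. Let $\Omega$ be the collection of sets $F$ that the optimal decoder recovers, and let $y$ be its failure probability. Put $\psi_\Omega=\sum_{F\in\Omega}\alpha_F|\partial F\rangle$. The map $\partial$ is injective on $\Omega$, so $\|\psi_\Omega\|\le1$ and $\||\psi_\Omega|^2-\bar q\|_1=y$. Averaging over the signs removes all cross terms in $\|\psi-\psi_\Omega\|^2$, so its mean is $y$. Moreover $\|q_\theta-|\psi_\Omega|^2\|_1\le2\|\psi-\psi_\Omega\|$. The conditional mean of $\TV(q_\theta,\bar q)$ is thus at most $\sqrt y+y/2\le\frac32\sqrt y$. Jensen's inequality gives part 1.

\medskip
The other two parts rest on a lemma. Let $\ov(p,p')=\sum_x\min(p(x),p'(x))=1-\TV(p,p')$, and write $p+g$ for $p$ shifted by $g$. Let $\bar q^{(j)}$ be the bit-flip model with gate $j$ removed. Define
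\[
\omega_j=\ov\bigl(\bar q^{(j)},\bar q^{(j)}+g_j\bigr),\qquad \omega=\frac1m\sum_j\E\,\omega_j .
\]
Note that $\omega_j$ is independent of $\theta_j$.

\begin{lemma}\label{lem:overlap}
For an odd architecture with $\sigma_\theta^2m\ge1$, we have $\gap\ge\omega^{3/2}/17$.
\end{lemma}
\begin{proof}
Fix $B\subseteq[m]$. Let $\theta^B$ be $\theta$ with the signs in $B$ reversed, let $\chi$ be the state with the gates in $B$ removed, and put $H=\frac12\sum_{j\in B}\theta_jX_j$. Then $\psi(\theta)=u+v$ and $\psi(\theta^B)=u-v$, where $u=\cos(H)\chi$ and $v=-i\sin(H)\chi$.

In an odd architecture, $|F|\equiv a_0\cdot\partial F\pmod2$. By \eqref{eq:paths}, the amplitude at $x$ lies in $i^{a_0\cdot x}\mathbb R$ for all parameter values. The same holds for $u$, $v$ and $\chi$, so $\TV(q_\theta,q_{\theta^B})=2\sum_x|u(x)||v(x)|$. The vectors $\theta$ and $\theta^B$ have the same law and the same bit-flip model. The triangle inequality gives
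\begin{equation}\label{eq:uv}
\gap\ge\E\sum_x|u(x)||v(x)| .
\end{equation}

Let $N_j$ be the channel that adds $g_j$ with probability $p_j$. Averaging $q_\theta$ over independent signs in $B$ gives $(\prod_{j\in B}N_j)|\chi|^2$. By convexity,
\begin{equation}\label{eq:partial}
\E\,\TV\Bigl(\bigl(\textstyle\prod_{j\in B}N_j\bigr)|\chi|^2,\ \bar q\Bigr)\le\gap .
\end{equation}
We also use that, for any distribution $p$,
\begin{equation}\label{eq:bc}
\sum_x|\chi(x)||\chi(x+g_j)|\ge\ov(|\chi|^2,|\chi|^2+g_j)\ge\ov(p,p+g_j)-2\TV(|\chi|^2,p).
\end{equation}

\emph{Case 1: $\sigma_\theta^2\ge\omega/4$.} Take $B=\{j\}$. We have $\bar q=N_j\bar q^{(j)}$, and $\|N_jh\|_1\ge|\cos\theta_j|\|h\|_1$ for every vector $h$. Since $\chi$ and $\bar q^{(j)}$ are independent of $\theta_j$ and $\E|\cos\theta_j|\ge1/2$, equation \eqref{eq:partial} gives $\E\,\TV(|\chi|^2,\bar q^{(j)})\le2\gap$.

Here $|u(x)||v(x)|=\frac12|\sin\theta_j||\chi(x)||\chi(x+g_j)|$. Combine \eqref{eq:uv} with \eqref{eq:bc} for $p=\bar q^{(j)}$, and average over $j$:
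\[
\gap\ge\tfrac12\,\E|\sin\theta_1|\,(\omega-4\gap).
\]
Since $\sigma_\theta/2\le\E|\sin\theta_1|\le1/2$, we get $\gap\ge\sigma_\theta\omega/8\ge\omega^{3/2}/16$.

\emph{Case 2: $\sigma_\theta^2<\omega/4$.} Let $b=\lfloor\omega/(4\sigma_\theta^2)\rfloor$, so that $1\le b\le m$. Let $B$ consist of the $b$ indices with largest $\E\,\omega_j$. Put $\beta^2=b\sigma_\theta^2/4$, which lies in $[\omega/32,\omega/16]$.

In the Hadamard basis $H$ is diagonal, each diagonal entry has law $\mathcal N(0,\beta^2)$, and $H$ is independent of $\chi$. So $\E\|H^r\chi\|^2$ equals $\beta^2$, $3\beta^4$ and $15\beta^6$ for $r=1,2,3$. Taylor's bounds for cosine and sine give
\[
\sum_x|u||v|\ge\sum_x|\chi||H\chi|-\tfrac12\|H^2\chi\|\|H\chi\|-\tfrac16\|H^3\chi\| .
\]
The two subtracted terms have total mean at most $2\beta^3$.

Given $\chi$, the number $(H\chi)(x)=\frac12\sum_{j\in B}\theta_j\chi(x+g_j)$ is a fixed phase times a real centered Gaussian, because all $\chi(x+g_j)$ lie in $i^{a_0\cdot x+1}\mathbb R$. Its variance is $\beta^2b^{-1}\sum_{j\in B}|\chi(x+g_j)|^2$. As $\sqrt{2/\pi}>3/4$, its mean modulus is at least $\frac34\beta\,b^{-1}\sum_{j\in B}|\chi(x+g_j)|$.

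Now apply \eqref{eq:bc} with $p=\bar q$. The channel $N_j$ contracts total variation and commutes with shifts, so $\ov(\bar q,\bar q+g_j)\ge\omega_j$. The channel $\prod_{j\in B}N_j$ moves any distribution by at most $\sum_{j\in B}p_j$, whose mean is at most $\beta^2$. By \eqref{eq:partial}, $\E\,\TV(|\chi|^2,\bar q)\le\gap+\beta^2$. Substituting in \eqref{eq:uv},
\[
\gap\ge\tfrac34\beta\bigl(\omega-2\gap-2\beta^2\bigr)-2\beta^3 .
\]
Using $\beta^2\le\omega/16$ and $\beta\le1/4$, we get $\gap\ge\beta\omega/3\ge\omega^{3/2}/17$.
\end{proof}

\paragraph{Part 2.}
Conditional on $j\notin F$ or on $j\in F$, the syndrome has law $\bar q^{(j)}$ or $\bar q^{(j)}+g_j$. The best guess of whether $j\in F$ is therefore wrong with probability at most $\omega_j$. Guess each index in this way, and output the set with the observed syndrome that is nearest to the guess. This recovers $F$ if fewer than $d/2$ guesses are wrong. Markov's inequality gives $\Perr\le2m\omega/d$, and Lemma~\ref{lem:overlap} gives part 2.

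\paragraph{Part 3.}
Since $m\le n^k$, the hypothesis implies $\sigma_\theta^2m\ge C_k/k^2\ge1$. By Lemma~\ref{lem:overlap}, it suffices to show $\omega\ge c_k\min(1,\sigma_\theta^2\Delta)^k$. Let $\bar p=\E p_j=(1-e^{-\sigma_\theta^2/2})/2$. For $\sigma_\theta\le1/2$,
\[
\sigma_\theta^2/5\le\bar p\le\sigma_\theta^2/4,\qquad \E p_j^2\le3\sigma_\theta^4/16\le\sigma_\theta^2\,\bar p .
\]

Fix $\theta$, let $Y=\partial F$, and let $F_j$ be the indicator of $j\in F$. The $F_j$ are independent, so $\sum_jI(F_j;Y)\le\mathrm H(Y)$, where $\mathrm H$ is Shannon entropy. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that $\ov(p,p')\ge\frac12e^{-\mathrm{KL}(p\|p')}$. Since $\TV(\bar q,\bar q^{(j)})\le p_j$, it gives
\[
I(F_j;Y)\ge p_j\,\mathrm{KL}\bigl(\bar q^{(j)}+g_j\,\|\,\bar q\bigr)\ge-p_j\log(2\omega_j+2p_j).
\]
Sum over $j$ and take the expectation. Apply Jensen's inequality to the law of $(j,\theta)$ weighted by $p_j/(m\bar p)$. Under this law $\omega_j$ has mean $\omega$, and $p_j$ has mean at most $\sigma_\theta^2$. Hence
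\begin{equation}\label{eq:entlow}
\E\,\mathrm H(Y)\ge-m\bar p\log(2\omega+2\sigma_\theta^2).
\end{equation}

A bit of mean $y$ has entropy at most $y\log(e/y)$, which is concave and increasing on $[0,1]$. Averaged over qubits and over $\theta$, the bits of $Y$ have mean at most $\nu:=\min(1,\Delta\bar p)$. So $\E\,\mathrm H(Y)\le n\nu\log(e/\nu)$. With \eqref{eq:entlow} and $n/m=k/\Delta$, this gives
\[
\omega\ge\frac12\exp\Bigl(-\frac{k\nu}{\Delta\bar p}\log\frac e\nu\Bigr)-\sigma_\theta^2 .
\]
If $\Delta\bar p\ge4k$, the right side is at least $\frac12e^{-1/4}-\frac14>\frac18$. Otherwise it is at least $\frac12(\nu/e)^k-\sigma_\theta^2$, and $\sigma_\theta^2\Delta\le20k\nu$. Rearranging the hypothesis gives
\[
\sigma_\theta^2\le C_k^{-(k-1)}(\sigma_\theta^2\Delta)^k\le\tfrac14(\nu/e)^k
\]
for large $C_k$. In both cases $\omega\ge\frac14(\nu/e)^k$. Since $\nu\ge\frac15\min(1,\sigma_\theta^2\Delta)$, part 3 follows. \qed

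\subsection{Proof of Theorem 4 - Learnability Threshold}
Let $n_0=n/k$ and $m_0=\Delta n_0$.

\paragraph{Size.}
The expected number of pairs of generators that share two qubits is $O(k^2\Delta^2)=o(m_0)$. By Chebyshev's inequality, a given generator contains a qubit of fan-in above $2\Delta$ with probability at most $k/\Delta\le1/4$. Resampling one generator changes the number of such generators by $O(k\Delta)$. By the Efron--Stein inequality, this number has variance $O(m_0k^2\Delta^2)=o(m_0^2)$. So with probability $1-o(1)$, the number $m$ of surviving generators is at least $m_0/2$.

\paragraph{Distance.}
Discarding generators only removes codewords. A fixed set of $r$ generators is a codeword only if, in each group, they can be paired so that partners use the same qubit. For one group this has probability at most $(r/n_0)^{r/2}$. The expected number $A_r$ of codewords of size $r$ thus vanishes for odd $r$, and satisfies
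\begin{equation}\label{eq:enum}
A_r\le\binom{m_0}r\Bigl(\frac r{n_0}\Bigr)^{kr/2}\le\Bigl(e\Delta\,(r/n_0)^{k/2-1}\Bigr)^r .
\end{equation}
Let $d_0=n_0/(2e\Delta)^2$. For $2\le r\le d_0$ we get $A_r\le2^{-r}(r/d_0)^{r/2}\le2^{-r}r/d_0$. These bounds sum to at most $2/d_0=o(1)$. With probability $1-o(1)$, the distance is at least $d=\lfloor d_0\rfloor$.

For large $n$ we then have $2\Delta_{\max}<d$. So the Gaussian kernel with $\sigma^2=n$, truncated at $K=2$, is admissible with $\kappa=\Omega(n^{-2})$. We use Corollary~\ref{cor:gauss} with these weights, $\epsilon=1/n$, and the largest allowed $\sigma_0$. In Corollary~\ref{cor:sq} we have $\ell=\Omega_k(n/\Delta^{17})$. For small enough $c_k$, every bounded SQ learner has error at least
\begin{equation}\label{eq:final}
\tfrac12\gap-\exp(-n^{1-o(1)}).
\end{equation}

\paragraph{Parts 2 and 3.}
Part 3 follows from \eqref{eq:final} and Corollary~\ref{cor:gauss}. For part 2, note that $km/n\in[\Delta/2,\Delta]$. After adjusting the constants, part 3 of Theorem~\ref{thm:decode} gives $\gap\ge c_k\min(1,\sigma_\theta^2\Delta)^{3k/2}$. This is at least $n^{-o(1)}$, so it dominates the error term in \eqref{eq:final}.

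\paragraph{Part 1.}
Let $p_0=c_k\Delta^{-k/(k-1)}$ and $r_1=4p_0m_0=n^{1-o(1)}$. After averaging over $\theta^*$, each gate belongs to $F$ independently with probability $\bar p\le p_0$. Chernoff's bound gives $|F|\le r_1/2$ with probability $1-o(1)$.

Consider the decoder that returns a smallest set with the observed syndrome. If it returns $F'\ne F$, then $S=F\triangle F'$ is a nonempty codeword with $|S|\le2|F|$ and $|F\cap S|\ge|S|/2$. For a fixed $S$ of size $r$, the last event has probability at most $(2\sqrt{p_0})^r$. By \eqref{eq:enum}, for $2\le r\le r_1$,
\[
A_r(2\sqrt{p_0})^r\le\Bigl(2^{k-1}e\,c_k^{(k-1)/2}\,(r/r_1)^{k/2-1}\Bigr)^r\le2^{-r}r/r_1
\]
when $c_k$ is small. The sum over $r$ is at most $2/r_1$, so the mean of $\Perr$ over architectures is $o(1)$. By Markov's inequality, $\Perr=o(1)$ with probability $1-o(1)$. Part 1 of Theorem~\ref{thm:decode} gives $\gap=o(1)$. Since $\sigma_\theta^2\Delta=O(1)$, Corollary~\ref{cor:gauss} completes the proof. \qed

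\end{document}
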